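\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily The kernel-free averages of convex functions}
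\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A proximal average depends on the choice of a kernel. We determine the averages of convex functions that depend on no such choice, namely those that are monotone, continuous, affinely covariant and consistent under bisection. On functions of quadratic growth they form a one-parameter family, with exactly one self-dual member. This family is the limit of Bregman proximal averaging in which every function serves as its own kernel. In dimension at least two, any widening of the range of growth exponents leaves only the arithmetic average and the epi-average. On powers of norms, the same construction gives the Lions--Peetre interpolation norms up to dimension-free constants, with isometric duality and reiteration.
\end{abstract}

\section{Introduction}

The proximal average \cite{BMR,BGLW} lies between the epi-average and the arithmetic average, preserves convexity, and commutes with Fenchel conjugation. It is built on the kernel $\frac12|\cdot|^2$. Wang and Bauschke \cite{WB} replaced this kernel by a Legendre function $\phi$. With equal weights, their Bregman proximal average is
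\begin{equation}\label{e:WB}
\mathcal P^\phi_\lambda(f,g)=\Big[\tfrac12\big(f+\tfrac1\lambda\phi\big)^*+\tfrac12\big(g+\tfrac1\lambda\phi\big)^*\Big]^*-\tfrac1\lambda\phi .
\end{equation}
They showed that it averages Bregman envelopes and proximal mappings, found that convexity and self-duality can both fail, and asked which kernels preserve convexity. Among smooth kernels of full domain only the quadratic ones do (Example~\ref{ex:fixed}). This raises a more basic problem: which averages of convex functions need no kernel at all, and is one of them self-dual?

We solve this problem for the axioms {\bfseries A1--A5} below. The answer is a dichotomy.
\begin{itemize}
\item On convex functions of quadratic growth, the kernel-free averages form a family $\GG_\theta$, $\theta\in[0,1]$, running from the arithmetic average to the epi-average. Only $\GG_{1/2}$ is self-dual (Theorem~\ref{t:class}).
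\item On convex functions growing between $|x|^p$ and $|x|^q$, where $p\le2\le q$, $p<q$ and the dimension is at least two, only the arithmetic average and the epi-average remain. The same is true, in every dimension, on the class of all finite $1$-coercive convex functions (Theorem~\ref{t:rigid}).
\end{itemize}
The family comes from \eqref{e:WB} when the kernel is treated as an unknown. Join two functions by a chain in which each member is the Bregman proximal average of its neighbours, \emph{with that member as the kernel}. Long chains converge to $\GG_{\lambda/(1+\lambda)}$. More generally, the limit for any monotone covariant averaging rule depends on a single number (Theorem~\ref{t:univ}).

The closest earlier work concerns the equation
\begin{equation}\label{e:RS}
\partial_t^2F=\theta\,\scal{(\nabla^2F)^{-1}\nabla\partial_tF}{\nabla\partial_tF},
\end{equation}
introduced by Semmes \cite{Semmes}, after Rochberg \cite{Rochberg}, as a real analogue of complex interpolation. Its subsolutions are described by subharmonicity on planes, and conjugation exchanges $\theta$ and $1-\theta$ for smooth solutions. See Cordero-Erausquin and Klartag \cite[Section~3]{CK}, who leave existence and uniqueness aside, and \cite{BCKR,RWN} for related envelopes. We show that the axioms force this equation. Self-dual means have also been built by arithmetic--harmonic iteration, for functions in \cite{AR} and for convex bodies in \cite{MR,Rotem}. These papers construct particular means, whereas our aim is a classification, in the spirit of \cite{GHW}.

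Several of our methods have precedents. Deriving a differential equation from monotonicity and invariance follows \cite{AGLM}, and the limit argument follows Barles and Souganidis \cite{BS}. Stochastic control was applied to Monge--Amp\`ere equations by Gaveau \cite{Gaveau}. The obstruction in Section~\ref{s:rigid} is a Lavrentiev gap, modelled on Zhikov's example \cite{Zhikov}.

\textbf{Outline of the paper.}
Section~\ref{s:aux} defines $\GG_\theta$ and proves the properties that we need. Section~\ref{s:chains} treats chains of Bregman proximal averages and other rules. The two halves of the classification occupy Sections~\ref{s:class} and~\ref{s:rigid}. In Section~\ref{s:LP} we identify the averages of powers of norms with the Lions--Peetre interpolation norms.

\textbf{Notation and standing assumptions.}
We write $|\cdot|$ for the Euclidean norm of $\RR^n$, $\omega:=\frac12|\cdot|^2$, $p':=p/(p-1)$, and $\square$ for infimal convolution. The epi-average of $f$ and $g$ is $(\frac12f^*+\frac12g^*)^*$. For functions of $(t,x)$, the symbol $\nabla$ refers to $x$.

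Let $\CC$ be the class of convex $f\colon\RR^n\to\RR$ with $f(x)/|x|\to+\infty$ as $|x|\to\infty$. For $1<p\le q<\infty$, let $\QQ_{p,q}$ consist of those $f\in\CC$ for which there are $c,C>0$ with
\[
c|\cdot|^p-C\le f\le C(1+|\cdot|^q).
\]
Put $\QQ_p:=\QQ_{p,p}$ and $\QQ:=\QQ_2$. Conjugation maps $\CC$ onto $\CC$ and $\QQ_{p,q}$ onto $\QQ_{q',p'}$. Convergence in $\CC$ means pointwise convergence of sequences. It coincides with locally uniform convergence and with epi-convergence, and conjugation is continuous \cite[Theorems~7.17 and~11.34]{RW}. An \emph{affine change} is a map
\[
\Phi\colon f\mapsto c\,f(A\,\cdot+a)+\scal b\cdot+d\qquad(c>0,\ A\text{ invertible},\ a,b\in\RR^n,\ d\in\RR).
\]

\begin{definition}
Let $\KK$ be $\CC$ or one of the classes $\QQ_{p,q}$. A \emph{kernel-free average} on $\KK$ is a map $M\colon\KK\times\KK\to\KK$ with the following properties.
\begin{itemize}
\item[\bfseries A1] $M(f,f)=f$.
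\item[\bfseries A2] $M$ is nondecreasing in each argument.
\item[\bfseries A3] $M$ is continuous.
\item[\bfseries A4] $M(\Phi f,\Phi g)=\Phi M(f,g)$ for every affine change $\Phi$, and $M(f+r,g+s)=M(f,g)+(r+s)/2$ for $r,s\in\RR$.
\item[\bfseries A5] If $m=M(f,g)$, then $M\big(M(f,m),M(m,g)\big)=m$.
\end{itemize}
It is \emph{self-dual} if $\KK$ is closed under conjugation and $M(f,g)^*=M(f^*,g^*)$.
\end{definition}

Axiom {\bfseries A5} is Aumann's balancing property \cite{Aumann}: the midpoint is also the midpoint of the two quarter points. The operation \eqref{e:WB} has it, because $f\mapsto(f+\phi/\lambda)^*$ turns \eqref{e:WB} into the arithmetic average. Axiom {\bfseries A4} expresses the absence of a kernel.

\begin{example}\label{ex:fixed}
Let $\phi\in\CC$ be $C^2$ with positive definite Hessian $H$, and suppose that $\mathcal P^\phi_\lambda(f_1,f_2)$ is convex for all linear $f_1,f_2$. Then $\phi$ is quadratic. Indeed, take $f_i=-\scal{\nabla\phi(x_i)}\cdot/\lambda$. Then $\lambda\mathcal P^\phi_\lambda(f_1,f_2)+\phi=w^*$, where $w=\frac12\sum_i\phi^*(\cdot+\nabla\phi(x_i))$. At $x=\nabla w(0)=(x_1+x_2)/2$, the inequality $\nabla^2w^*(x)\succeq H(x)$ reads
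\[
\tfrac12H(x_1)^{-1}+\tfrac12H(x_2)^{-1}\preceq H(x)^{-1}.
\]
Thus $H^{-1}$ is concave, which is the criterion of \cite{BB} for joint convexity of the Bregman distance. Being positive and concave on $\RR^n$, it is constant.
\end{example}

\section{Auxiliary results on martingales and Brownian averages}\label{s:aux}

\subsection{Two orthogonal spaces of martingales}

Let $B=(B^1,B^2)$ be a standard planar Brownian motion with augmented natural filtration $(\mathcal F_s)$. Let $L^p$ be the space of $\mathcal F_\infty$-measurable $p$-integrable random vectors in $\RR^n$. For $i=1,2$ and $1<p<\infty$, put
\[
\HH_i^p:=\Big\{\int_0^\infty v\,dB^i\ \Big|\ v\text{ predictable},\ \EE\Big(\int_0^\infty|v_s|^2ds\Big)^{p/2}<\infty\Big\},
\]
and let $\HH_i^\infty$ be the set of bounded elements of $\HH_i^2$. The same notation is used for scalar variables. The next fact follows from the martingale representation theorem, the Burkholder--Davis--Gundy inequalities and stopping; see \cite[Chapters~IV and~V]{RY}.

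\begin{fact}\label{f:mart}
Let $1<p<\infty$. The space $\HH_i^p$ is closed in $L^p$ and contains $\HH_i^\infty$ as a dense subspace. One has $L^p=\RR^n\oplus\HH_1^p\oplus\HH_2^p$, and the annihilator of $\RR^n+\HH_1^p$ in $L^{p'}$ is $\HH_2^{p'}$.
\end{fact}

Given $\theta,t\in[0,1]$, consider the Brownian motion
\[
T_s:=t+\sqrt\theta\,B^1_s+\sqrt{1-\theta}\,B^2_s .
\]
Let $\tau$ be its hitting time of $\{0,1\}$, and let $J:=T_\tau$. Then $\PP(J=1)=t$ and $\EE\tau=t(1-t)$.

\subsection{The Brownian averages}

\begin{definition}
For $f_0,f_1\in\QQ_p$, the \emph{Brownian average} with weight $t$ and parameter $\theta$ is
\begin{equation}\label{e:G}
\GG_\theta(f_0,f_1,t)(x):=\inf_{U\in\HH_1^\infty}\EE f_J(x+U).
\end{equation}
We abbreviate $\GG_\theta(f_0,f_1):=\GG_\theta(f_0,f_1,1/2)$.
\end{definition}

\begin{proposition}\label{p:G}
Let $f_0,f_1\in\QQ_p$ and $G_t:=\GG_\theta(f_0,f_1,t)$.
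\begin{enumerate}
\item\label{G:basic} $G_t\in\QQ_p$, $G_0=f_0$ and $G_1=f_1$. If $g$ is a convex minorant of both $f_0$ and $f_1$, then $g\le G_t\le(1-t)f_0+tf_1$.
\item\label{G:dual} $G_t^*(y)=\min_{V\in\HH_2^{p'}}\EE f_J^*(y+V)=\GG_{1-\theta}(f_0^*,f_1^*,t)(y)$.
\item\label{G:cont} The map $(f_0,f_1)\mapsto G_t$ is continuous on $\QQ_p\times\QQ_p$.
\item\label{G:reit} $\GG_\theta(G_a,G_b,\alpha)=G_{(1-\alpha)a+\alpha b}$ for $0\le a<b\le1$ and $\alpha\in[0,1]$.
\item\label{G:ends} $\GG_0(f_0,f_1)$ is the arithmetic average and $\GG_1(f_0,f_1)$ is the epi-average.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{G:basic}: Jensen's inequality and the choice $U=0$ give the bounds and the values at $t=0,1$. The expectation in \eqref{e:G} is jointly convex in $(x,U)$, so $G_t$ is convex.

\ref{G:dual}: The convex functional $I(X):=\EE f_J(X)$ is finite and continuous on $L^p$, with conjugate $I^*(Y)=\EE f_J^*(Y)$ by \cite[Theorem~14.60]{RW}. By density we may replace $\HH_1^\infty$ by $\HH_1^p$ in \eqref{e:G}. Fenchel's duality theorem and Fact~\ref{f:mart} then give
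\[
G_t^*(y)=\sup_{X\in\RR^n+\HH_1^p}\big(\EE\scal Xy-I(X)\big)=\min_{V\in\HH_2^{p'}}I^*(y+V).
\]
Exchanging $B^1$ and $B^2$ yields the second equality.

\ref{G:cont}: Let $f_i^k\to f_i$ and $G^k_t:=\GG_\theta(f_0^k,f_1^k,t)$. The convergence is locally uniform and each $U$ in \eqref{e:G} is bounded, so $\limsup G_t^k\le G_t$. By \ref{G:dual}, also $\limsup(G_t^k)^*\le G_t^*$. Hence $\liminf G^k_t(x)\ge\scal xy-G_t^*(y)$ for all $y$, that is, $\liminf G_t^k\ge G_t$.

\ref{G:reit}: Let $t=(1-\alpha)a+\alpha b$, and let $\sigma\le\tau$ be the hitting time of $\{a,b\}$. Take $X\in x+\HH_1^\infty$ and put $X_\sigma:=\EE[X\mid\mathcal F_\sigma]$. Fix $c\in\{a,b\}$ and $y\in\RR^n$. Take a minimizer in \ref{G:dual} for $G_c^*(y)$, and let $V$ be the same functional of the Brownian motion $B_{\sigma+\cdot}-B_\sigma$. Then $V$ is an integral against $B^2$ over $]\sigma,\infty[$, so $1_AV\in\HH_2^{p'}$ for every $A\in\mathcal F_\sigma$. Therefore $\EE[\scal XV\mid\mathcal F_\sigma]=0$. On $\{T_\sigma=c\}$, the Fenchel--Young inequality and the strong Markov property give
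\[
\EE[f_J(X)\mid\mathcal F_\sigma]\ge\EE[\scal X{y+V}-f_J^*(y+V)\mid\mathcal F_\sigma]=\scal{X_\sigma}y-G_c^*(y).
\]
Take the supremum over rational $y$, and then expectations:
\[
\EE f_J(X)\ge\EE\,G_{T_\sigma}(X_\sigma)\ge\GG_\theta(G_a,G_b,\alpha)(x).
\]
The last step uses $X_\sigma\in x+\HH_1^\infty$ and Brownian scaling. Thus $G_t\ge\GG_\theta(G_a,G_b,\alpha)$. The same inequality for $f_0^*,f_1^*$ and $1-\theta$ is, after conjugation, the reverse one.

\ref{G:ends}: If $\theta=0$, then $J=t+B^2_\tau$, so $\EE[U\mid J]=0$ for $U\in\HH_1^\infty$. By Jensen's inequality, $U=0$ is optimal. For $\theta=1$ use \ref{G:dual}.
\end{proof}

\subsection{A comparison lemma}

For $v\in\RR^n$ define
\[
\LL_v:=\big(\sqrt\theta\,\partial_t+\scal v\nabla\big)^2+(1-\theta)\,\partial_t^2 .
\]
At a point where $\nabla^2\psi$ is positive definite,
\begin{equation}\label{e:minL}
\min_v\LL_v\psi=\partial_t^2\psi-\theta\scal{(\nabla^2\psi)^{-1}\nabla\partial_t\psi}{\nabla\partial_t\psi}.
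\end{equation}
The next lemma therefore says that $\GG_\theta$ dominates the subsolutions of \eqref{e:RS}.

\begin{lemma}\label{l:comp}
Let $f_0,f_1\in\QQ$, and let $F\colon\,]0,1[\,\times\RR^n\to\RR$ be continuous with $F(t,\cdot)\le(1-t)f_0+tf_1$. Suppose that, whenever $\psi$ is $C^2$ and $F-\psi$ has a local maximum at a point, $\LL_v\psi\ge0$ at that point for all $v$. Then $F(t,\cdot)\le\GG_\theta(f_0,f_1,t)$.
\end{lemma}

\begin{proof}
Fix $v$. In suitable linear coordinates $(z,w)$ on $\RR^{n+1}$, the operator $\LL_v$ is the Laplacian in $z$, where $z\in\RR$ or $z\in\RR^2$. We claim that each $F(\cdot,w_0)$ is subharmonic. Otherwise there are a closed ball $D$ and a function $h$, continuous on $D$ and harmonic inside, such that the maximum of $F(\cdot,w_0)-h$ over $D$ exceeds its maximum over $\partial D$. Put
\[
\psi(z,w):=h(z)-\eps|z|^2+K|w-w_0|^2 .
\]
For small $\eps>0$ and then large $K$, the function $F-\psi$ has a local maximum with $z$ interior to $D$. As $\LL_v\psi<0$, this is a contradiction. Consequently, the mollifications $F^\eps$ of $F$ satisfy $\LL_vF^\eps\ge0$ for every $v$.

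Let $U=\int_0^\infty v\,dB^1\in\HH_1^\infty$ and $X_s:=x+\int_0^sv\,dB^1$. For small $\delta>0$, let $\sigma$ be the exit time of $T$ from $]\delta,1-\delta[$. By It\^o's formula, $F^\eps(T_s,X_s)$ has drift $\frac12\LL_{v_s}F^\eps\ge0$ up to time $\sigma$, and it is bounded there. Taking expectations and letting $\eps\downarrow0$, we obtain
\[
F(t,x)\le\EE F(T_\sigma,X_\sigma)\le\EE\big[(1-T_\sigma)f_0(X_\sigma)+T_\sigma f_1(X_\sigma)\big].
\]
As $\delta\downarrow0$, the right side tends to $\EE f_J(X_\tau)$, which is at most $\EE f_J(x+U)$ by Jensen's inequality.
\end{proof}

\section{The Bregman proximal average as its own kernel}\label{s:chains}

Formula \eqref{e:WB} has three arguments, and it makes sense for every $\phi\in\QQ$. We work with general operations of this kind.

\begin{definition}
A \emph{rule} of weight $\mu\in\,]0,1]$ is a continuous map $N\colon\QQ^3\to\QQ$ that is nondecreasing in each argument, commutes with affine changes applied to all three arguments, and satisfies $N(f,f,f)=f$ and
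\[
N(f+r_{-1},\phi+r_0,g+r_1)=N(f,\phi,g)+\mu\,\frac{r_{-1}+r_1}2+(1-\mu)r_0\qquad(r_i\in\RR).
\]
An \emph{$N$-chain of length $k$} from $f_0$ to $f_1$ is a family $(F_t)_{t\in\{0,1/k,\dots,1\}}$ in $\QQ$ with $F_0=f_0$, $F_1=f_1$ and $F_t=N(F_{t-1/k},F_t,F_{t+1/k})$ for $0<t<1$.
\end{definition}

If $\Phi$ is an affine change, so is $f\mapsto(\Phi f^*)^*$. Hence $N^*(f,\phi,g):=N(f^*,\phi^*,g^*)^*$ is a rule of the same weight, and conjugation turns $N$-chains into $N^*$-chains.

\begin{lemma}\label{l:index}
For every rule $N$ there is a unique $\theta\in[0,1]$, called its \emph{index}, with the following property. If $H$ is positive definite, $\xi\in\RR^n$, $r\in\RR$ and
\begin{equation}\label{e:Q}
Q_i(z):=\tfrac12\scal{Hz}z+i\scal\xi z+\tfrac12i^2r\qquad(i=-1,0,1),
\end{equation}
then
\begin{equation}\label{e:index}
N(Q_{-1},Q_0,Q_1)=Q_0+\frac\mu2\big(r-\theta\scal{H^{-1}\xi}\xi\big).
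\end{equation}
The index of $N^*$ is $1-\theta$.
\end{lemma}

\begin{proof}
Fix a unit vector $\mathbf e$, and put $\omega_i:=\omega+i\scal{\mathbf e}\cdot$ and $u:=N(\omega_{-1},\omega_0,\omega_1)$. We have
\[
\omega_i(z+a)-\scal az=\omega_i(z)+\omega(a)+i\scal{\mathbf e}a .
\]
Therefore $u(z+a)-\scal az=u(z)+\omega(a)$, and so $u=\omega+u(0)$. Define $\theta$ by $u(0)=-\mu\theta/2$.

Since $\omega_i\le\omega+|\scal{\mathbf e}\cdot|$, we get $u(0)\le0$. Let $g:=\frac12\operatorname{dist}^2(\cdot,[-\mathbf e,\mathbf e])\in\QQ$. Then $\omega_i\ge g-i^2/2$, so $u\ge g-\mu/2$. Hence $0\le\theta\le1$.

In proving \eqref{e:index} we may assume $r=0$ and $\xi\ne0$. Put $c:=\scal{H^{-1}\xi}\xi$ and $A:=c^{-1/2}OH^{1/2}$, where $O$ is orthogonal and $O^{\mathsf T}\mathbf e=c^{-1/2}H^{-1/2}\xi$. Then $Q_i=c\,\omega_i(A\,\cdot)$, and \eqref{e:index} follows. Finally, $\omega_i^*=\omega_{-i}+i^2/2$, so \eqref{e:index} gives $N^*(\omega_{-1},\omega_0,\omega_1)=\omega-\mu(1-\theta)/2$.
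\end{proof}

\begin{lemma}\label{l:chain}
Let $N$ be a rule and let $f_0,f_1\in\QQ$.
\begin{enumerate}
\item\label{c:ex} There are $N$-chains of every length from $f_0$ to $f_1$.
\item\label{c:bd} Every such chain satisfies $F_t\le(1-t)f_0+tf_1$ and $F_t^*\le(1-t)f_0^*+tf_1^*$. For each $x$, the finite sequence $t\mapsto F_t(x)$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{c:ex}: Start with $F_t=\max\{f_0,f_1\}$ for $0<t<1$, and repeatedly replace all these $F_t$ by $N(F_{t-1/k},F_t,F_{t+1/k})$. The iterates decrease, and they stay above any common minorant of $f_0,f_1$ in $\QQ$. By continuity, their limit is a chain.

\ref{c:bd}: Fix $x$. Since $(F_t-rt)$ is again a chain for $r\in\RR$, we may assume $f_0(x)=f_1(x)$. Let
\[
u:=\max\{f_0,\ f_1,\ \textstyle\max_tF_t-K\}\in\QQ,
\]
with $K$ so large that $u(x)=f_0(x)$. The numbers $c_t:=\sup(F_t-u)$ are finite, and $c_0=c_1=0$. Monotonicity of $N$ gives
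\[
c_t\le\tfrac\mu2(c_{t-1/k}+c_{t+1/k})+(1-\mu)c_t .
\]
Thus $(c_t)$ is convex, $c_t\le0$, and $F_t(x)\le f_0(x)$. This proves the first inequality. Applying it to $N^*$ gives the second, and applying it to three consecutive members gives the convexity.
\end{proof}

The limit of long chains depends on the rule only through its index.

\begin{theorem}[universality]\label{t:univ}
Let $N$ be a rule of index $\theta$, and let $f_0,f_1\in\QQ$. For $k$ in an infinite set of positive integers, let $(F^k_t)$ be an $N$-chain of length $k$ from $f_0$ to $f_1$, and let $t_k\in\{0,1/k,\dots,1\}$. If $t_k\to t\in\,]0,1[$, then
\[
F^k_{t_k}\to\GG_\theta(f_0,f_1,t).
\]
\end{theorem}

\begin{proof}
Extend $F^k$ piecewise affinely in the first variable. By Lemma~\ref{l:chain}, the extensions are locally uniformly bounded and convex in each of the two variables. They are therefore equi-Lipschitz on compact subsets of $]0,1[\,\times\RR^n$. Let $F$ be the locally uniform limit of a subsequence. We check that Lemma~\ref{l:comp} applies to $F$.

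Suppose that $F-\psi$ has a local maximum at $(\bar s,\bar x)$. Since $F(\bar s,\cdot)$ is convex, $\nabla^2\psi(\bar s,\bar x)$ is positive semidefinite. After adding an arbitrarily small multiple of $|s-\bar s|^2+|x-\bar x|^2$ to $\psi$, we may assume that the maximum is strict and that this Hessian is positive definite. Define $Q_i$ by \eqref{e:Q}, with $H=\nabla^2\psi$, $\xi=\nabla\partial_t\psi$ and $r=\partial_t^2\psi$ evaluated at $(\bar s,\bar x)$.

Write $h=1/k$. Let $(s_k,x_k)$ maximize $F^k-\psi$ over those points of a small fixed compact neighbourhood of $(\bar s,\bar x)$ whose first coordinate lies in $h\mathbb Z$. Then $(s_k,x_k)\to(\bar s,\bar x)$. For $i=-1,0,1$, put
\[
u_i^k(z):=\frac{F^k_{s_k+ih}(x_k+hz)-F^k_{s_k}(x_k)-ih\,\partial_t\psi(s_k,x_k)-h\scal{\nabla\psi(s_k,x_k)}z}{h^2}.
\]
The covariance of $N$ gives $u_0^k=N(u^k_{-1},u^k_0,u^k_1)$. Maximality and Taylor's formula give $\limsup_ku_i^k\le Q_i$ pointwise. Hence $w_i^k:=\max\{u_i^k,Q_i\}\in\QQ$ converges to $Q_i$, and by Lemma~\ref{l:index},
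\[
0=u_0^k(0)\le N(w^k_{-1},w^k_0,w^k_1)(0)\longrightarrow\frac\mu2\big(r-\theta\scal{H^{-1}\xi}\xi\big).
\]
By \eqref{e:minL}, $\LL_v\psi(\bar s,\bar x)\ge0$ for all $v$, as required.

Every subsequence has a further subsequence to which this applies. Hence $\limsup F^k_{t_k}\le G:=\GG_\theta(f_0,f_1,t)$. The same argument for $N^*$, together with Proposition~\ref{p:G}\ref{G:dual}, gives $\limsup(F^k_{t_k})^*\le G^*$. By the Fenchel--Young inequality, $\liminf F^k_{t_k}\ge G^{**}=G$.
\end{proof}

\begin{corollary}\label{c:breg}
Let $\lambda>0$ and $f_0,f_1\in\QQ$. For every $k$ there are functions $f_0=\phi^k_0,\phi^k_1,\dots,\phi^k_k=f_1$ in $\QQ$ with
\[
\phi^k_j=\mathcal P_\lambda^{\phi^k_j}(\phi^k_{j-1},\phi^k_{j+1})\qquad(0<j<k).
\]
For every such choice, $\phi^k_j\to\GG_{\lambda/(1+\lambda)}(f_0,f_1,t)$ as $k\to\infty$ and $j/k\to t\in\,]0,1[$.
\end{corollary}

\begin{proof}
Put $\theta:=\lambda/(1+\lambda)$ and $N(f,\phi,g):=\theta\,\mathcal P^\phi_\lambda(f,g)+(1-\theta)\phi$. The displayed equations are those of an $N$-chain. Since $\theta/\lambda=1-\theta$, the function $N(f,\phi,g)$ is the epi-average of $\theta f+(1-\theta)\phi$ and $\theta g+(1-\theta)\phi$. So $N$ is a rule of weight $\theta$. Moreover,
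\[
N(\omega_{-1},\omega_0,\omega_1)(0)=\min_z\big(\omega(z)-\theta\scal{\mathbf e}z\big)=-\theta^2/2,
\]
so its index is $\theta$. Apply Lemma~\ref{l:chain} and Theorem~\ref{t:univ}.
\end{proof}

\section{Which averages need no kernel?}\label{s:class}

\begin{theorem}[classification under quadratic growth]\label{t:class}
The kernel-free averages on $\QQ$ are exactly the maps $\GG_\theta$, $\theta\in[0,1]$. They are pairwise distinct, and $\GG_{1/2}$ is the only self-dual one.
\end{theorem}

\begin{proof}
The map $\GG_\theta$ satisfies {\bfseries A2} and {\bfseries A4} by \eqref{e:G}, and {\bfseries A1} and {\bfseries A3} by Proposition~\ref{p:G}. Part \ref{G:reit} of that proposition gives
\[
\GG_\theta(f_0,G_{1/2})=G_{1/4},\qquad\GG_\theta(G_{1/2},f_1)=G_{3/4},\qquad\GG_\theta(G_{1/4},G_{3/4})=G_{1/2},
\]
which is {\bfseries A5}.

Conversely, let $M$ be a kernel-free average. Then $N(f,\phi,g):=M(f,g)$ is a rule of weight $1$; let $\theta$ be its index. Starting from $(f_0,f_1)$, repeatedly insert between any two neighbours their $M$-average. By {\bfseries A5} and induction, the $j$th step produces an $N$-chain of length $2^j$. Its middle member is always $M(f_0,f_1)$. Theorem~\ref{t:univ} now gives $M(f_0,f_1)=\GG_\theta(f_0,f_1)$.

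For $t=1/2$, the orthogonal projection of $2J-1$ onto $\HH_1^2$ is $2\sqrt\theta B^1_\tau$, whose squared norm is $4\theta\,\EE\tau=\theta$. Hence
\[
\GG_\theta(\omega_{-1},\omega_1)(0)=\inf_{U\in\HH_1^2}\EE\big[\tfrac12|U|^2+(2J-1)\scal{\mathbf e}U\big]=-\theta/2 .
\]
So the $\GG_\theta$ are distinct. By Proposition~\ref{p:G}\ref{G:dual}, self-duality means $\theta=1-\theta$.
\end{proof}

\begin{remark}
Symmetry was not assumed. It follows, since replacing $B$ by $-B$ shows that $\GG_\theta(f,g)=\GG_\theta(g,f)$. In particular, $\GG_{1/2}(f,f^*)$ equals its own conjugate, so $\GG_{1/2}(f,f^*)=\frac12|\cdot|^2$. This familiar identity for the classical proximal average \cite{BGLW} thus holds for an average that makes no reference to the Euclidean structure.
\end{remark}

\section{Rigidity beyond quadratic growth}\label{s:rigid}

In this section $t=1/2$ and $\theta\in\,]0,1[$, and we put $a:=1-\theta$ and $b:=\theta$. We show that $\GG_\theta$ has no continuous extension to the larger classes, by constructing two martingales that violate weak duality. We begin with scalar martingales that avoid one of the two functions altogether.

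\begin{lemma}\label{l:gamble}
Let $\eps>0$. There are nonnegative uniformly integrable martingales $Z=1+\int v\,dB^1$ and $\tilde Z=1+\int\tilde v\,dB^2$, and a constant $C_\eps$, such that $Z_\infty=0$ on $\{J=1\}$, $\tilde Z_\infty=0$ on $\{J=0\}$, and
\begin{equation}\label{e:tail}
\PP\big(\sup\nolimits_sZ_s\ge e^{a\ell}\big)+\PP\big(\sup\nolimits_s\tilde Z_s\ge e^{b\ell}\big)\le C_\eps e^{-(1-\eps)\ell}\qquad(\ell\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Choose $r\in\,]1,1/a[$ with $ra\ge1-\eps$. Then $\theta r'>1$. Put
\[
\gamma:=\frac1{\theta r'-1},\qquad\beta:=\frac{\gamma\sqrt\theta}{r-1},\qquad D:=1-T,
\]
and solve $dZ=-\beta ZD^{-1}dB^1$, $Z_0=1$, on $[0,\tau[$. By It\^o's formula, the drift of $Z^rD^{-\gamma}$ is $Z^rD^{-\gamma-2}$ times
\[
\tfrac12r(r-1)\beta^2+\tfrac12\gamma(\gamma+1)-r\beta\gamma\sqrt\theta=\tfrac\gamma2\big(1+\gamma-\gamma\theta r'\big)=0 .
\]
For $k\ge3$, let $\tau_k$ be the minimum of $\tau$ and the first time at which $Z\ge k$ or $D\le1/k$. Then $\tau_k\uparrow\tau$ and $\EE[Z_{\tau_k}^rD_{\tau_k}^{-\gamma}]=2^\gamma$. As $D\le1$, the process $Z$ extends to an $L^r$-bounded martingale that is constant after $\tau$. On $\{J=1\}$ we have $D_{\tau_k}\to0$, so Fatou's lemma forces $Z_\infty=0$ there. Doob's inequality gives the tail bound. To obtain $\tilde Z$, replace $(B^1,B^2,\theta)$ by $(-B^2,-B^1,1-\theta)$, which turns $T$ into $1-T$.
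\end{proof}

These martingales suffice when $p<1/a<q$. To reach every $\theta$, we must lower the growth of one martingale and raise that of the other. We do so by moving them back and forth between two coordinate axes, rescaling at each move.

\begin{lemma}\label{l:dir}
Let $1<p\le2\le q<\infty$ with $p<q$. Suppose that $n\ge2$ or that $p<1/a<q$. Then there is $\eps>0$ for which one can find sequences $(u_\ell)_{\ell\ge0}$ and $(w_m)_{m\ge0}$ in $\RR^n$ with $\scal{u_0}{w_0}=1$,
\begin{equation}\label{e:mom}
\sum_\ell|u_\ell|\,e^{a\ell-(1-\eps)\ell/p}<\infty,\qquad\sum_m|w_m|\,e^{bm-(1-\eps)m/q'}<\infty,
\end{equation}
and with
\[
\Sigma:=\sum_{\ell,m\ge0}e^{a\ell+bm-(1-\eps)\max\{\ell,m\}}\big(|\scal{u_{\ell-1}-u_\ell}{w_m}|+|\scal{u_\ell}{w_{m-1}-w_m}|\big)
\]
as small as desired. Here $u_{-1}:=u_0$ and $w_{-1}:=w_0$.
\end{lemma}

\begin{proof}
If $p<1/a<q$, then $a<1/p$ and $b<1/q'$, and constant sequences work. So assume $n\ge2$.

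\emph{Parameters.} Choose $\rho\in\,]p,q[$ so close to $2$ that $\delta:=a-1/\rho$ satisfies $-b<2\delta<a$. This is possible because $2\delta=a-b$ when $\rho=2$. Choose $\kappa>1$ such that $\nu:=|\delta|(\kappa^2-1)$ satisfies $1/\rho+\nu<1/p$ and $1/\rho'+\nu<1/q'$. Choose $\eta\in\,]0,1/2[$ such that
\[
\delta_1:=\frac{2\kappa^\eta}{1-\eta}\,\delta\in\,]-b,a[\,.
\]
Put $\gamma:=\min\{a,b,a-\delta_1,b+\delta_1\}>0$ and $c:=(1-\kappa^{-\eta})/2$. Finally, choose $\eps\in\,]0,\gamma c[$ with
\begin{equation}\label{e:eps}
1/\rho+\nu<(1-\eps)/p,\qquad1/\rho'+\nu<(1-\eps)/q'.
\end{equation}

\emph{The sequences.} Let $R$ be large. For $j\ge0$ put
\[
R_j:=R\kappa^j,\qquad I_j:=[R_j,R_{j+1}[\,,\qquad I_j^+:=[\kappa^{-\eta}R_j,\kappa^\eta R_{j+1}[\,,
\]
except that $I_0$ and $I_0^+$ are given the left endpoint $0$. The $I_j$ partition $[0,\infty[$, and $I_i^+\cap I_j^+=\varnothing$ when $|i-j|\ge2$. Let $\mathbf e_j$ be the first coordinate vector for even $j$ and the second for odd $j$. Define
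\[
u_\ell:=\sum_{i\,:\,\ell\in I_i^+}e^{-\delta R_i}\mathbf e_i,\qquad w_m:=e^{\delta R_j}\mathbf e_j\quad\text{for }m\in I_j .
\]
If $\ell\in I_i^+$ and $i\ge1$, then $|R_i-\ell|\le(\kappa^2-1)\ell$. For large $\ell$ and $m$ it follows that
\[
|u_\ell|e^{a\ell}\le2e^{(1/\rho+\nu)\ell},\qquad|w_m|e^{bm}\le e^{(1/\rho'+\nu)m}.
\]
So \eqref{e:eps} gives \eqref{e:mom}.

\emph{Inner products.} Let $m\in I_j$. At most one $i$ with the parity of $j$ has $\ell\in I_i^+$. If there is none, then $\scal{u_\ell}{w_m}=0$. Otherwise $\scal{u_\ell}{w_m}=e^{\delta(R_j-R_i)}$. The case $i=j$ shows that
\begin{equation}\label{e:one}
\scal{u_\ell}{w_m}=1\quad\text{if }\ \kappa^{-\eta}m\le\ell\le\kappa^\eta m\ \text{ or }\ \max\{\ell,m\}\le R .
\end{equation}
If $d:=|i-j|\ge2$, then $m-\ell$ has the sign of $R_j-R_i$, and
\[
|m-\ell|\ge\kappa^{-\eta}R_{\min\{i,j\}}(\kappa^d-\kappa^{1+\eta})\ge\kappa^{-\eta}\,\frac{1-\eta}2\,|R_j-R_i| .
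\]
Here we used $\kappa^{1+\eta}-1\le\frac{1+\eta}2(\kappa^d-1)$, which follows from the convexity of $x\mapsto\kappa^x$. In all cases, therefore,
\begin{equation}\label{e:all}
0\le\scal{u_\ell}{w_m}\le\max\{1,e^{\delta_1(m-\ell)}\}.
\end{equation}

\emph{The sum.} The number $a\ell+bm-\max\{\ell,m\}$ equals $-a(m-\ell)$ if $m\ge\ell$, and $-b(\ell-m)$ otherwise. By \eqref{e:all}, each term of $\Sigma$ is at most $Ce^{\eps\max\{\ell,m\}-\gamma|\ell-m|}$, with $C$ independent of $R$. By \eqref{e:one}, when $R$ is large, a nonzero term has $\max\{\ell,m\}>R$ and $|\ell-m|\ge c\max\{\ell,m\}$. Hence
\[
\Sigma\le C\sum_{k>R}(2k+1)e^{-(\gamma c-\eps)k}\longrightarrow0\qquad(R\to\infty).\qedhere
\]
\end{proof}

\begin{proposition}[failure of weak duality]\label{p:gap}
Under the assumptions of Lemma~\ref{l:dir}, there are $f_0,f_1\in\QQ_{p,q}$, $x,y\in\RR^n$, $X\in x+\HH_1^p$ and $Y\in y+\HH_2^{q'}$ with
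\[
\EE f_J(X)+\EE f_J^*(Y)<\scal xy .
\]
\end{proposition}

\begin{proof}
Take $\eps$ from Lemma~\ref{l:dir}, then $Z,\tilde Z,C_\eps$ from Lemma~\ref{l:gamble}, and then sequences with $9C_\eps\Sigma<1$. Put $x:=u_0$ and $y:=w_0$.

For integers $\ell\ge0$, let $\sigma_\ell\in[0,\infty]$ be the first time at which $Z=e^{a\ell}$. Let $\Lambda$ be the last $\ell$ with $\sigma_\ell<\infty$. Define
\[
X:=Z_{\sigma_1}u_0+\sum_{\ell\ge1}(Z_{\sigma_{\ell+1}}-Z_{\sigma_\ell})u_\ell .
\]
The coefficient of $u_\ell$ is bounded in absolute value by $3e^{a\ell}1_{\{\ell\le\Lambda\}}$. By \eqref{e:tail} and \eqref{e:mom}, the series converges in $L^p$, so $X\in x+\HH_1^p$. Summation by parts gives
\[
X=Z_\infty u_\Lambda+\sum_{\ell\le\Lambda}e^{a\ell}(u_{\ell-1}-u_\ell),
\]
and the first term vanishes on $\{J=1\}$. Define $\tilde\Lambda$ and $Y\in y+\HH_2^{q'}$ in the same way from $\tilde Z$, $b$ and $(w_m)$. Put
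\begin{align*}
x^0_\ell&:=e^{a\ell}u_\ell,&y^0_m&:=e^{bm}(w_{m-1}-w_m),\\
x^1_\ell&:=e^{a\ell}(u_{\ell-1}-u_\ell),&y^1_m&:=e^{bm}w_m .
\end{align*}
On $\{J=i\}$, the vector $X$ is a linear combination of the $x^i_\ell$ with $\ell\le\Lambda$, and $Y$ is a linear combination of the $y^i_m$ with $m\le\tilde\Lambda$. All the coefficients lie in $[-3,3]$.

Let $c^i_{\ell m}:=|\scal{x^i_\ell}{y^i_m}|$, and define lower semicontinuous convex functions $g_i\colon\RR^n\to[0,+\infty]$, with $g_i(0)=0$, by
\[
g_i(z):=3\sum_m\Big(|\scal z{y^i_m}|-3\sum_{\ell\le m}c^i_{\ell m}\Big)_+ .
\]
On $\{J=i\}$ we have
\[
g_i(X)\le9\sum_{m<\ell\le\Lambda}c^i_{\ell m},\qquad g_i^*(Y)\le9\sum_{\ell\le m\le\tilde\Lambda}c^i_{\ell m}.
\]
The second bound holds because $\scal zY\le3\sum_{m\le\tilde\Lambda}|\scal z{y_m^i}|$ for all $z$. Taking expectations and using \eqref{e:tail}, we find
\[
\EE g_J(X)+\EE g_J^*(Y)\le9C_\eps\Sigma<1=\scal xy .
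\]

It remains to adjust the growth. For $\zeta>0$, define $f_i$ by
\[
f_i^*:=(g_i+\zeta|\cdot|^p)^*+\zeta|\cdot|^{q'}.
\]
Then $\zeta|\cdot|^{q'}\le f_i^*\le C(1+|\cdot|^{p'})$, so $f_i\in\QQ_{p,q}$. Also $f_i\le g_i+\zeta|\cdot|^p$ and $f_i^*\le g_i^*+\zeta|\cdot|^{q'}$. Since $X\in L^p$ and $Y\in L^{q'}$, the strict inequality persists for small $\zeta$.
\end{proof}

This yields the second half of the classification.

\begin{theorem}[rigidity]\label{t:rigid}
Suppose that either $\KK=\CC$, or $n\ge2$ and $\KK=\QQ_{p,q}$ with $p\le2\le q$ and $p<q$. Then the kernel-free averages on $\KK$ are exactly the arithmetic average and the epi-average. In particular, none is self-dual.
\end{theorem}

\begin{proof}
The arithmetic average satisfies {\bfseries A1--A5} on each of our classes, and by conjugation so does the epi-average.

Let $M$ be a kernel-free average on $\KK$. By {\bfseries A1} and {\bfseries A2}, it maps $\QQ\times\QQ$ into $\QQ$. By Theorem~\ref{t:class}, it coincides there with some $\GG_\theta$. Suppose that $0<\theta<1$. If $\KK=\CC$, choose $p\le2\le q$ with $p<1/a<q$. In either case Proposition~\ref{p:gap} supplies $f_0,f_1\in\KK$ and $x,y,X,Y$.

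Choose $X^k\in x+\HH_1^\infty$ with $k\,\EE|X^k-X|\to0$, and then $\zeta_k>0$ with $\zeta_k(1+\EE|X^k|^2)\to0$. The functions
\begin{equation}\label{e:approx}
f_i^k:=(f_i\,\square\,k|\cdot|)+\zeta_k|\cdot|^2
\end{equation}
belong to $\QQ$ and converge to $f_i$. Since $f_i\,\square\,k|\cdot|$ is a $k$-Lipschitz minorant of $f_i$, axiom {\bfseries A3} gives
\[
M(f_0,f_1)(x)=\lim_k\GG_\theta(f_0^k,f_1^k)(x)\le\limsup_k\EE f^k_J(X^k)\le\EE f_J(X).
\]
In the same way there are $h_i^k\in\QQ$ with $h_i^k\to f_i^*$ and
\[
\limsup_k\GG_{1-\theta}(h_0^k,h_1^k)(y)\le\EE f_J^*(Y).
\]
But $\GG_{1-\theta}(h_0^k,h_1^k)=M\big((h_0^k)^*,(h_1^k)^*\big)^*\to M(f_0,f_1)^*$. We conclude that
\[
M(f_0,f_1)(x)+M(f_0,f_1)^*(y)<\scal xy,
\]
contrary to the Fenchel--Young inequality.

Hence $\theta\in\{0,1\}$. By Proposition~\ref{p:G}\ref{G:ends}, $M$ is the arithmetic average or the epi-average on $\QQ$. Formula \eqref{e:approx} shows that $\QQ$ is dense in $\KK$, so the same is true on $\KK$.
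\end{proof}

\begin{remark}
For $n=1$ and $\KK=\QQ_{p,q}$, the proof excludes $1/p'<\theta<1/q'$. This covers the self-dual value whenever $p<2<q$. We have not decided the remaining values of $\theta$ in that case.
\end{remark}

\section{Norms and the Lions--Peetre method}\label{s:LP}

Let $\|\cdot\|_0$ and $\|\cdot\|_1$ be norms on $\RR^n$, let $0<t<1$, and let $1<p<\infty$. The Lions--Peetre norm \cite{LP} is
\[
[x]_{t,p}:=\Big(\int_0^\infty\big(s^{-t}K(s,x)\big)^p\,\frac{ds}s\Big)^{1/p},\qquad K(s,\cdot):=\|\cdot\|_0\,\square\,s\|\cdot\|_1 .
\]
The classical duality and reiteration theorems for this norm hold up to constants.

\begin{fact}\label{f:BL}
\emph{\cite[Sections~3.2, 3.3 and~3.7]{BL}}
Up to factors depending only on $t$ and $p$:
\begin{enumerate}
\item\label{BL:J} $[x]_{t,p}$ is the infimum of $(\sum_{j\in\mathbb Z}a_j^p)^{1/p}$ over all representations $x=\sum_jx_j$, where $a_j:=2^{-jt}\max\{\|x_j\|_0,2^j\|x_j\|_1\}$;
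\item\label{BL:dual} the dual norm of $[\,\cdot\,]_{t,p}$ is the norm $[\,\cdot\,]_{t,p'}$ of the dual pair.
\end{enumerate}
\end{fact}

Define
\[
\|x\|_{t,p}:=\Big(\GG_{1/p'}\big(\|\cdot\|_0^p,\|\cdot\|_1^p,t\big)(x)\Big)^{1/p}.
\]
Its $p$th power is convex, even, $p$-homogeneous and positive away from $0$, so it is a norm.

\begin{theorem}[an isometric form of real interpolation]\label{t:LP}
The norms $\|\cdot\|_{t,p}$ have the following properties.
\begin{enumerate}
\item\label{LP:dual} The dual norm of $\|\cdot\|_{t,p}$ equals the norm $\|\cdot\|_{t,p'}$ of the dual pair.
\item\label{LP:reit} For $0<t_0<t_1<1$, the $(t,p)$-norm of the pair $(\|\cdot\|_{t_0,p},\|\cdot\|_{t_1,p})$ equals $\|\cdot\|_{(1-t)t_0+tt_1,p}$.
\item\label{LP:op} A linear map between two pairs that is a contraction for both indices $0$ and $1$ is a contraction for the $(t,p)$-norms.
\item\label{LP:eq} $C^{-1}[x]_{t,p}\le\|x\|_{t,p}\le C[x]_{t,p}$, where $C$ depends only on $t$ and $p$.
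\end{enumerate}
\end{theorem}

\begin{proof}
Parts \ref{LP:dual} and \ref{LP:reit} follow from Proposition~\ref{p:G}, because $(\frac1p\|\cdot\|^p)^*=\frac1{p'}\|\cdot\|_*^{p'}$ and $1-1/p'=1/p$. For \ref{LP:op}, apply the linear map to $x+U$ in \eqref{e:G}.

\ref{LP:eq}: By \ref{LP:dual} and Fact~\ref{f:BL}\ref{BL:dual}, it suffices to prove the upper bound. Let $\theta=1/p'$ and $c:=\sqrt{\theta(1-\theta)}$. The Brownian motion $S:=\sqrt{1-\theta}\,B^1-\sqrt\theta\,B^2$ is independent of $T$. Put $\beta_j:=j\ln2$ and
\[
Z^j_s:=\exp\Big(\frac{\beta_j}{\sqrt\theta}B^1_s-\frac{\beta_j^2s}{2\theta}\Big),\qquad W^j_s:=e^{-\beta_j(T_s-t)}Z^j_s .
\]
Since $p=1/(1-\theta)$, direct substitution gives
\begin{equation}\label{e:W}
(W^j_s)^p=\exp\Big(\frac{\beta_j}cS_s-\frac{\beta_j^2s}{2c^2}\Big).
\end{equation}
This is a martingale of mean $1$. Hence $Z^j$, stopped at $\tau$, is bounded in $L^p$, and $Z^j_\tau\in1+\HH_1^p$.

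Let $x=\sum_jx_j$ be a finite sum, with $a_j$ as in Fact~\ref{f:BL}. Then $X:=\sum_jZ^j_\tau x_j\in x+\HH_1^p$, and
\[
\|x\|_{t,p}^p\le\EE\|X\|_J^p\le\EE\Big(\sum_ja_jW^j_\tau\Big)^p .
\]
Given $\tau$, the variable $w:=cS_\tau/\tau$ is centred Gaussian with standard deviation $d:=c/\sqrt\tau$. Write its density as $\chi^p$. By \eqref{e:W}, $W^j_\tau=\chi(w-\beta_j)/\chi(w)$. H\"older's inequality therefore gives
\begin{align*}
\EE\Big[\Big(\sum_ja_jW^j_\tau\Big)^p\ \Big|\ \tau\Big]
&=\int_\RR\Big(\sum_ja_j\chi(w-\beta_j)\Big)^pdw\\
&\le\Big(\sup_w\sum_j\chi(w-\beta_j)\Big)^{p-1}\Big(\int_\RR\chi\Big)\sum_ja_j^p .
\end{align*}
The supremum is at most $C_pd^{-1/p}(1+d)$, and $\int\chi\le C_pd^{1-1/p}$. So the right side is at most $C_p^p(1+d)^{p-1}\sum_ja_j^p$. All negative moments of $\tau$ are finite, and we obtain $\|x\|_{t,p}\le C(\sum_ja_j^p)^{1/p}$ with $C=C(t,p)$. This extends to infinite sums by continuity of the norm. Now apply Fact~\ref{f:BL}\ref{BL:J}.
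\end{proof}

\begin{corollary}
The unique self-dual kernel-free average on $\QQ$ sends $(\|\cdot\|_0^2,\|\cdot\|_1^2)$ to a squared norm that is within an absolute constant factor of $[\,\cdot\,]_{1/2,2}^2$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{t:class} with Theorem~\ref{t:LP}\ref{LP:eq} for $t=1/2$ and $p=2$.
\end{proof}

\end{document}
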